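\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\swift}{\textsc{Swift}}
\title{A Short Convergence Proof for\\ Wait-Free Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In wait-free decentralized Federated Learning (FL), one client at a time averages its neighbors' models and takes a gradient step. Averaging then preserves the network mean only in expectation, which complicates the analysis. We give a short, self-contained proof of the $\mathcal{O}(1/\sqrt{T})$ convergence theorem stated by Bornstein et al.\ for their algorithm \swift. The proof follows one sum of squares and uses no products of communication matrices. It allows arbitrary client probabilities and changing topologies. It also replaces a constant larger than $n^n$, for $n$ clients, by one that is polynomial in $n$ and the inverse spectral gap. The printed theorem needs two corrections, and we show by example that both are necessary. First, a factor $\sqrt{M}$ in its non-IID term must be the batch size $M$, although the printed bound does hold for IID data and for every $M\le 49152$. Second, the theorem does not extend to periodic averaging driven by local counters, which violates its condition on the expected communication matrix.
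\end{abstract}

\section{Introduction}

Decentralized Federated Learning (FL) trains a common model through exchanges between neighboring clients. When these exchanges are synchronized, fast clients spend time waiting for slow ones. \citet{swift} remove the wait with \swift, in which the active client reads its neighbors' models and changes only its own. Their main theorem gives an $\mathcal{O}(1/\sqrt{T})$ rate for smooth non-convex objectives with no bound on the time between a client's updates.

The difficulty is that a one-sided exchange moves the average model. To control this movement, the original proof unrolls the update into products of random matrices and uses eight lemmas. The unrolling also has a gap. It replaces a product $\prod_q W^q$ by $\prod_q\bar W^q+\prod_q(W^q-\bar W^q)$, which omits the mixed products. We use none of that argument.

Our proof starts from an elementary identity. If one of $n$ models moves by a vector of length $r$, then their mean moves by $r/n$, and recentering at the new mean lowers their sum of squared deviations by $r^2/n$. This sum starts at zero and cannot become negative. That fact bounds the length of a typical step by a multiple of the gradient step, and the usual descent inequality finishes the proof. Our \textbf{\emph{main contributions}} are the following.

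\begin{list}{$\rhd$}{\leftmargin=0.2in \itemsep=0pt}
\item \textbf{(1)} Prove a convergence bound for \swift\ from two short lemmas, for every sufficiently small step-size (Theorem~\ref{thm:main}).
\item \textbf{(2)} Recover the theorem of \citet{swift}, with its step-size and its threshold on $T$, and with smaller constants, once $\sqrt M$ is corrected to $M$ (Corollary~\ref{cor:swift}).
\item \textbf{(3)} Show that the printed statement is false for very large batches and for counter-based periodic averaging (Propositions~\ref{prop:batch} and~\ref{prop:counter}). These are the only two respects in which we prove less than was printed.
\end{list}

\section{Related Works}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Analysis & Condition on communication & Main tool & Guarantee\\
\midrule
\citet{swift} & expected matrix & unrolled matrix products & $T^{-1/2}$, explicit\\
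\citet{even} & contraction over a window & virtual iterates & $\mathcal{O}(T^{-1/2})$\\
\citet{zhou} & bounded delays & block coordinate descent & $T^{-1/3}$, explicit\\
This paper & expected matrix & one sum of squares & $T^{-1/2}$, explicit\\
\bottomrule
\end{tabular}
\caption{Analyses of asynchronous decentralized SGD for smooth non-convex objectives.}
\label{tab:compare}
\end{table}

\textbf{Decentralized Stochastic Gradient Descent (SGD).}\quad
We follow the standard plan of combining the descent inequality for SGD \citep{ghadimi} with a bound on the disagreement between clients. \citet{lian} and \citet{koloskova} carry out this plan when every communication matrix is doubly stochastic, so that communication leaves the average model fixed.

\textbf{Asynchronous Learning.}\quad
The closest later analyses appear in Table~\ref{tab:compare}. \citet{even} treat a broad framework that includes computation delays, and the leading term of their rate is free of the topology. They assume that products of communication matrices contract in mean square, and they use virtual iterates and their own step-size. \citet{zhou} study the one-sided update under bounded delays, with rescaled weights. Neither result gives the explicit bound of \citet{swift} from a condition on the expected matrix alone.

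\textbf{Communication Under Expectation.}\quad
The idea closest to ours is due to \citet{frasca}. For randomized averaging without gradients, they bound the drift of the mean by the decrease in disagreement. Our Lemmas~\ref{lem:balance} and~\ref{lem:step} adapt their argument to an update with a gradient term. \citet{morral} prove almost sure convergence and a central limit theorem for stochastic approximation with matrices that are doubly stochastic in expectation. They also show that the limit can shift when this condition fails, which is the effect behind Proposition~\ref{prop:counter}. Rates for round-based training with lost messages are given by \citet{yu}, \citet{ye} and \citet{feng}.

\section{Problem Formulation}

\textbf{Decentralized FL.}\quad
There are $n\ge2$ clients and a probability vector $p$ with largest entry $p_{\max}$. The objective is
\[
f(x):=\sum_{i=1}^n p_if_i(x),\qquad f_i(x):=\E_{\xi\sim\mathcal{D}_i}[\ell(x,\xi)],\qquad x\in\R^d.
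\]
Client $i$ holds the model $x_i^t$ at iteration $t$, and $\bar x^t:=\frac1n\sum_i x_i^t$. All clients start from the same point $x^0$, and $\Delta_f:=f(x^0)-\inf f$ is finite. The quantity to be bounded is
\[
A_T:=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x^t)\|^2 .
\]

\section{The \swift\ Iteration}

\textbf{Update Rule.}\quad
At iteration $t$, an active client $i_t$ is drawn from $p$, independently of the past. It computes the mean $g^t$ of $M$ independent stochastic gradients at $x^t_{i_t}$ and sets
\begin{equation}\label{eq:update}
x^{t+1}_{i_t}=\sum_{k=1}^n w^t_{k,i_t}\,x^t_k-\gamma g^t .
\end{equation}
The other models do not change. Each $w_i^t=(w^t_{1,i},\dots,w^t_{n,i})^\top$ is a probability vector fixed before $i_t$ is drawn. It may depend on the past, so the topology may change during training.

\textbf{Client-Communication Matrix.}\quad
The expected communication matrix is
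\begin{equation}\label{eq:Wbar}
\bar W^t:=I_n+\sum_{i=1}^n p_i\,(w_i^t-e_i)\,e_i^\top .
\end{equation}
Its entries are nonnegative and its columns sum to one. \citet{swift} choose the weights by a routine called CCS, whose specification is that $p_jw^t_{i,j}=p_iw^t_{j,i}$. This makes $\bar W^t$ symmetric, and hence doubly stochastic.

\textbf{Periodic Averaging.}\quad
\swift\ also has an optional parameter $s$. A client counts its own updates and averages only on every $(s+1)$-th one, using $w_i^t=e_i$ otherwise. With $s=0$, every update includes averaging. We return to $s\ge1$ in Section~\ref{sec:counter}.

\section{Theoretical Analysis}

\textbf{Outline.}\quad
Lemma~\ref{lem:balance} records what we need from the communication weights. Lemma~\ref{lem:step} bounds the step of the active client, and Theorem~\ref{thm:main} turns that bound into a rate. The first three assumptions are those of \citet{swift}.

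\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_i$, and hence $\nabla f$, is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Unbiased gradients]\label{as:unbiased}
$\E_{\xi\sim\mathcal D_i}\nabla\ell(x,\xi)=\nabla f_i(x)$ for all $i$ and $x$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{as:var}
For all $i$ and $x$,
\[
\E_{\xi\sim\mathcal D_i}\|\nabla\ell(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad
\sum_k p_k\|\nabla f_k(x)-\nabla f(x)\|^2\le\zeta^2 .
\]
\end{assumption}

The fourth is the condition that they place on the CCS weights in their Section~4 and Appendix~B, where it defines the constant $\rho$ of their theorem. We omit their requirements of symmetry and of self-weights at least $1/n$, which we do not need.

\begin{assumption}[Communication]\label{as:comm}
There is a $\rho\in[0,1)$ such that every $\bar W^t$ is doubly stochastic and satisfies $\|\bar W^ty\|^2\le\rho\|y\|^2$ for all $y\perp\one$.
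\end{assumption}

Our bounds depend on the network through
\[
\lambda:=1-\sqrt\rho,\qquad \beta:=\sqrt{\frac{p_{\max}}{2\lambda}},\qquad R:=2n(1+\beta)^2 .
\]

\textbf{A Random Iteration.}\quad
Draw $t$ uniformly from $\{0,\dots,T-1\}$, independently of the run, and write $i=i_t$. For the analysis only, draw an index $j$ from the distribution $w_i^t$ using fresh randomness. Define
\[
v:=\nabla f(\bar x^t),\qquad g:=g^t,\qquad z:=x_i^t-\bar x^t,\qquad \delta:=x_i^t-x_j^t,\qquad u:=x_i^t-x_i^{t+1}.
\]
For random vectors, write $(Y,Y'):=\E\langle Y,Y'\rangle$ and $|Y|:=(Y,Y)^{1/2}$. Thus $A_T=|v|^2$. All these norms are finite, by Assumptions~\ref{as:smooth}--\ref{as:var} and induction over the iterations. By \eqref{eq:update}, the vector $u-\gamma g$ is the average of $\delta$ over $j$. Since $v$ and $z$ do not involve $j$,
\begin{equation}\label{eq:u}
|u|\le|\delta|+\gamma|g|,\qquad (Y,u)=(Y,\delta)+\gamma(Y,g)\quad\text{for }Y\in\{v,z\}.
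\end{equation}

\begin{lemma}[Balance]\label{lem:balance}
Under Assumptions~\ref{as:smooth}--\ref{as:comm}, we have $(v,\delta)=0$, $\;2(z,\delta)=|\delta|^2$ and $|z|\le\beta|\delta|$.
\end{lemma}

\begin{lemma}[Step Bound]\label{lem:step}
Under Assumptions~\ref{as:smooth}--\ref{as:comm}, we have $|u|^2\le 2nR\,\gamma^2|g|^2$ and $|z|\le R\,\gamma|g|$.
\end{lemma}

\textbf{Remark.}\quad
Lemma~\ref{lem:step} controls the movement $u/n$ of the average model and the disagreement $z$ together. It holds for every step-size, and its proof uses nothing about $g$ beyond a finite second moment.

\begin{theorem}[Convergence Rate of \swift]\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:comm}, if $\gamma>0$ and $\gamma LR\le1/6$, then for all $T\ge1$,
\[
A_T\le\frac{2n\Delta_f}{\gamma T}+6\gamma LR\Big(\frac{\sigma^2}{M}+\zeta^2\Big).
\]
\end{theorem}

\textbf{The Original Statement.}\quad
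All references are to the October 2022 arXiv version of \citet{swift}. For a connectivity parameter $B\ge1$, that paper defines
\[
\nu:=(1-n^{-nB})^{1/B},\qquad
\rho_\nu:=\frac{n-1}{n}\Big(\frac{7}{2(1-\rho)}+\frac{\sqrt\rho}{(1-\sqrt\rho)^2}+\frac{384}{1-\nu^2}\Big).
\]
Its Theorem~1 takes
\begin{equation}\label{eq:params}
\gamma=\frac{\sqrt{Mn^2\Delta_f}}{\sqrt{TL}+\sqrt M},\qquad T\ge193^2LM\Delta_f\,\rho_\nu^2\,n^4p_{\max}^2,
\end{equation}
and asserts that
\begin{equation}\label{eq:printed}
A_T\le\frac{2\sqrt{\Delta_f}}{T}+\frac{2\sqrt{L\Delta_f}\,\big(1+\frac{1921}{20}\rho_\nu(\sigma^2+6\zeta^2\sqrt M)\big)}{\sqrt{TM}} .
\end{equation}
The factor $\sqrt M$ beside $\zeta^2$ is an arithmetic slip. In the last step of the original proof, $\sqrt M(\sigma^2/M+6\zeta^2)$ should become $(\sigma^2+6\zeta^2M)/\sqrt M$.

\begin{corollary}[The Theorem of Bornstein et al.]\label{cor:swift}
Under Assumptions~\ref{as:smooth}--\ref{as:comm} and \eqref{eq:params}, we have $nR\le\rho_\nu$ and
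\begin{equation}\label{eq:ours}
A_T\le\frac{2\sqrt{\Delta_f}}{T}+\frac{2\sqrt{L\Delta_f}\,\big(1+3nR\,(\sigma^2+\zeta^2M)\big)}{\sqrt{TM}} .
\end{equation}
Hence \eqref{eq:printed} always holds with $6\zeta^2M$ in place of $6\zeta^2\sqrt M$. It holds exactly as printed if $\zeta=0$ or $M\le196608\,n^{n-4}$, and in particular for every $n\ge2$ and $M\le49152$.
\end{corollary}

\textbf{Iteration Convergence Rate Remarks.}\quad
\textbf{(1)} The constant in \eqref{eq:ours} satisfies $nR\le6n^2/\lambda$, whereas $\rho_\nu>n^n$.
\textbf{(2)} The rate survives local steps if they are scheduled at random. Suppose that the active client averages only when an independent coin with success probability $q$ says so. Take $j=i$ when it does not average. Then \eqref{eq:u} still holds, and the expected matrix becomes $(1-q)I_n+q\bar W^t$. The same proof gives Theorem~\ref{thm:main} with $q\lambda$ in place of $\lambda$.

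\section{Counterexamples}\label{sec:counter}

Both examples use two clients in dimension one, with exact gradients:
\begin{equation}\label{eq:instance}
\begin{gathered}
p=(\tfrac13,\tfrac23),\qquad f_1(x)=\tfrac12(x-2)^2,\qquad f_2(x)=\tfrac12(x+1)^2,\qquad x^0=\sqrt2,\\
w_1=(\tfrac12,\tfrac12)^\top,\qquad w_2=(\tfrac14,\tfrac34)^\top .
\end{gathered}
\end{equation}
Here $f(x)=\frac12x^2+1$, and we may take $L=\Delta_f=1$, $\sigma=0$ and $\zeta=2$. These are the weights that the CCS pseudocode returns for this $p$. They give a symmetric $\bar W$ with off-diagonal entries $1/6$, so $\rho=4/9$.

\subsection{Large Batches}

A constant step-size leaves a bias in decentralized gradient descent \citep{yuan}, and a larger batch does not remove it.

\begin{proposition}\label{prop:batch}
In \eqref{eq:instance}, let $s=0$ and $T=cM$, where $c$ is a fixed integer large enough for \eqref{eq:params}. As $M\to\infty$, the right side of \eqref{eq:printed} tends to zero, while $\liminf A_T>0$. The same is true with any $o(M)$ factor in place of $\sqrt M$ beside $\zeta^2$.
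\end{proposition}

\subsection{Periodic Averaging with Local Counters}

If $s\ge1$, no client averages at the first iteration. Then $\bar W^0=I_n$, so no $\rho<1$ exists and the bound \eqref{eq:printed} has no content. One might instead compute $\rho$ from the averaging steps alone, or let the constants depend on $s$. The next result rules out both repairs.

\begin{proposition}\label{prop:counter}
In \eqref{eq:instance}, let $s=1$ and $M=1$, and take $\gamma$ from \eqref{eq:params}. Then
\[
\liminf_{T\to\infty}A_T\ge(5/291)^2 .
\]
\end{proposition}

The cause is that a client's counter is correlated with how far its model has drifted. We make no claim about local counters in special cases, such as IID data.

\section{Conclusion}

The convergence of \swift\ follows from the descent inequality and the nonnegativity of one sum of squares. This argument gives the corrected theorem of \citet{swift} with polynomial constants. Local steps can be scheduled by independent coins without losing the rate, while local counters can bias the limit.

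\clearpage
\appendix
\begin{center}\LARGE\bf Supplementary Material\end{center}

\section{Proof of the Main Theorem}

Let $\E_t$ denote expectation given $t$ and the history before iteration $t$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\varepsilon:=\gamma LR\le1/6$ and $m^2:=|v|^2+\zeta^2+\sigma^2/M$.

\textbf{Bounding the Gradient.}\quad Define
\[
\hat g:=v+\big(\nabla f_i(\bar x^t)-v\big)+\big(g-\nabla f_i(x_i^t)\big).
\]
The second summand has mean zero under $\E_t$. The third has mean zero even when $i$ is also given. The three summands are therefore orthogonal, so $(v,\hat g)=|v|^2$ and, by Assumption~\ref{as:var}, $|\hat g|\le m$. Smoothness and Lemma~\ref{lem:step} give $|g-\hat g|\le L|z|\le\varepsilon|g|$. Hence
\begin{equation}\label{eq:grad}
|g|\le\frac{m}{1-\varepsilon}\le\frac65m,\qquad (v,g)\ge|v|^2-\varepsilon|v||g| .
\end{equation}

\textbf{Descent.}\quad Since $\bar x^{t+1}=\bar x^t-u/n$, smoothness gives
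\[
f(\bar x^{t+1})\le f(\bar x^t)-\frac1n\langle v,u\rangle+\frac{L}{2n^2}\|u\|^2 .
\]
Take expectations, including over $t$, so that the values of $f$ telescope. By Lemma~\ref{lem:step},
\[
(v,u)\le\frac{n\Delta_f}{T}+\frac{L}{2n}|u|^2\le\frac{n\Delta_f}{T}+\gamma\varepsilon|g|^2 .
\]
By \eqref{eq:u} and Lemma~\ref{lem:balance}, the left side equals $\gamma(v,g)$. Now \eqref{eq:grad} and $|v|\le m$ yield
\[
|v|^2\le\frac{n\Delta_f}{\gamma T}+\varepsilon\big(|v||g|+|g|^2\big)
\le\frac{n\Delta_f}{\gamma T}+3\varepsilon\Big(|v|^2+\zeta^2+\frac{\sigma^2}{M}\Big).
\]
As $3\varepsilon\le1/2$, moving $3\varepsilon|v|^2$ to the left proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:swift}]
If $\Delta_f=0$, then $\gamma=0$, the models stay at a minimizer, and $A_T=0$. Assume that $\Delta_f>0$.

\textbf{Comparing Constants.}\quad Since $\lambda\le1$ and $p_{\max}\le1$, we have $(1+\beta)^2\le3/\lambda$, so $nR\le6n^2/\lambda$. Next, $1-\rho\le2\lambda$, so the first two terms in the parentheses defining $\rho_\nu$ sum to at least $1/\lambda+(1-\lambda)/\lambda^2=1/\lambda^2$. Also $\nu\ge1-n^{-n}$, so $1-\nu^2\le2n^{-n}$. Therefore
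\begin{equation}\label{eq:ratio}
\rho_\nu\ge\frac12\Big(\frac1{\lambda^2}+192n^n\Big)\ge\frac{\sqrt{192n^n}}{\lambda},
\qquad
\Big(\frac{\rho_\nu}{nR}\Big)^2\ge\frac{16}{3}n^{n-4}\ge\frac43 .
\end{equation}
The last step uses $n^{n-4}\ge1/4$ for $n\ge2$. In particular, $nR\le\rho_\nu$.

\textbf{Substituting the Step-Size.}\quad By \eqref{eq:params} and $np_{\max}\ge1$,
\[
\gamma L\le n\sqrt{ML\Delta_f/T}\le\frac{1}{193\rho_\nu}.
\]
Thus $\gamma LR\le1/6$ and Theorem~\ref{thm:main} applies. Its two terms satisfy
\[
\frac{2n\Delta_f}{\gamma T}=\frac{2\sqrt{\Delta_f}}{T}+\frac{2\sqrt{L\Delta_f}}{\sqrt{TM}},\qquad
6\gamma LR\Big(\frac{\sigma^2}{M}+\zeta^2\Big)\le\frac{6nR\sqrt{L\Delta_f}\,(\sigma^2+\zeta^2M)}{\sqrt{TM}} .
\]
This proves \eqref{eq:ours}. That bound implies \eqref{eq:printed} if $\zeta=0$ or $\sqrt M\le192\rho_\nu/(nR)$. By \eqref{eq:ratio}, the second condition holds whenever $M\le192^2\cdot\frac{16}3n^{n-4}=196608\,n^{n-4}$.
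\end{proof}

\section{Lemma Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Condition on $t$ and the history. By \eqref{eq:Wbar}, the equation $\bar W^t\one=\one$ says that $\sum_kp_kw_k^t=p$. In other words, $j$ has the same distribution as $i$. Therefore $\E_t\delta=0$, which gives $(v,\delta)=0$. Since $z-\delta=x_j^t-\bar x^t$, we also have $\E_t\|z-\delta\|^2=\E_t\|z\|^2$. Expanding the square gives $2(z,\delta)=|\delta|^2$.

For $y\in\R^n$ with $y\perp\one$, equation \eqref{eq:Wbar} and Assumption~\ref{as:comm} give
\[
\E_t[y_i(y_i-y_j)]=y^\top(I_n-\bar W^t)y\ge\lambda\|y\|^2 .
\]
Apply this to each of the $d$ coordinates of $(x_k^t-\bar x^t)_{k=1}^n$ and add:
\[
\E_t\langle z,\delta\rangle\ge\lambda\sum_k\|x_k^t-\bar x^t\|^2\ge\frac{\lambda}{p_{\max}}\E_t\|z\|^2 .
\]
Hence $|z|^2\le(p_{\max}/\lambda)(z,\delta)=\beta^2|\delta|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
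Let $V^t:=\sum_k\|x_k^t-\bar x^t\|^2$. Moving $x_i^t$ by $-u$ changes this sum by $-2\langle z,u\rangle+\|u\|^2$. Recentering at $\bar x^{t+1}=\bar x^t-u/n$ then subtracts $\|u\|^2/n$. Thus
\[
V^{t+1}-V^t=-2\langle z,u\rangle+\big(1-\tfrac1n\big)\|u\|^2 .
\]
Take expectations, including over $t$. Since $V^0=0$ and $V^T\ge0$, we obtain $2(z,u)\le(1-\frac1n)|u|^2$.

Write $a:=|\delta|$ and $b:=\gamma|g|$. By \eqref{eq:u} and Lemma~\ref{lem:balance}, we have $|u|\le a+b$ and $2(z,u)\ge a^2-2\beta ab$. So $a^2-2\beta ab\le(1-\frac1n)(a+b)^2$, which rearranges to
\[
\frac{(a+b)^2}{n}\le2(1+\beta)ab+b^2\le2(1+\beta)(a+b)\,b .
\]
Hence $a+b\le2n(1+\beta)b$. The two claims follow from $|u|\le a+b$ and $|z|\le\beta a$.
\end{proof}

\section{Counterexample Proofs}

In this section the models are real numbers and $|\cdot|$ denotes absolute value. Since $\nabla f(x)=x$, we have $A_T=\frac1T\sum_{t<T}\E(\bar x^t)^2$.

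\begin{proof}[Proof of Proposition~\ref{prop:batch}]
The step-size $\gamma=2/(\sqrt c+1)\le1/2$ does not depend on $M$. Neither does the process, because the gradients are exact. The mean $\mu^t:=(\E x_1^t,\E x_2^t)^\top$ satisfies
\[
\mu^{t+1}=\big(\bar W-\gamma\,\mathrm{diag}(p)\big)\mu^t+\tfrac23\gamma\,(1,-1)^\top .
\]
The matrix is nonnegative, with row sums at most $1-\gamma/3$. So $\mu^t$ converges to the unique fixed point, which is $\frac{4\gamma}{3+4\gamma}(2,-1)^\top$. By Jensen's inequality,
\[
\liminf_{M\to\infty}A_T\ge\Big(\frac{2\gamma}{3+4\gamma}\Big)^2>0 .
\]
On the other hand, $\sqrt{TM}=M\sqrt c$. The right side of \eqref{eq:printed} therefore tends to zero with $\sqrt M$, or any other $o(M)$ factor, beside $\zeta^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Here $\gamma=2/(\sqrt T+1)$, and we take $T$ large enough that $\gamma\le1/2$.

\textbf{Bounding the Models.}\quad Each update is a convex combination of the two models and one of the points $2$ and $-1$. Both models therefore stay in $[-1,2]$, and every gradient has size at most $3$.

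Let $D^t:=x_1^t-x_2^t$. A gradient step increases $|D^t|$ by at most $3\gamma$, and averaging multiplies it by at most $3/4$. In any three consecutive iterations some client is active twice, so some client averages. Thus $|D^{t+3}|\le\frac34|D^t|+9\gamma$. Since $|D^t|\le6\gamma$ for $t\le2$, we get $|D^t|\le36\gamma$ for all $t$.

\textbf{A Corrected Average.}\quad We use the standard device of adding a state-dependent correction that removes the drift due to averaging. Let $\chi=(\chi_1,\chi_2)\in\{0,1\}^2$, where $\chi_k=1$ if client $k$ will average at its next activation. Activating client~1 flips $\chi_1$ and gives a state $\chi'$. Activating client~2 flips $\chi_2$ and gives a state $\chi''$. Set
\[
(\pi_{00},\pi_{10},\pi_{01},\pi_{11}):=\tfrac1{194}(100,76,112,89).
\]
Substitution shows that, in each of the four states,
\begin{equation}\label{eq:pi}
\pi_\chi=\tfrac13\big(1-\tfrac{\chi_1}2\big)\pi_{\chi'}+\tfrac23\Big(\tfrac{\chi_2}4+\big(1-\tfrac{\chi_2}4\big)\pi_{\chi''}\Big),
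\qquad \pi_{\chi'}+\pi_{\chi''}\le\tfrac{189}{194}.
\end{equation}
Let $y^t:=x_2^t+\pi_\chi D^t\in[-1,2]$, where $\chi$ is the state at time $t$. According as client~1 or client~2 is active, $y^{t+1}$ equals
\[
x_2^t+\big(1-\tfrac{\chi_1}2\big)\pi_{\chi'}D^t-\gamma\pi_{\chi'}(x_1^t-2)
\]
or
\[
x_2^t+\Big(\tfrac{\chi_2}4+\big(1-\tfrac{\chi_2}4\big)\pi_{\chi''}\Big)D^t-\gamma(1-\pi_{\chi''})(x_2^t+1).
\]
By \eqref{eq:pi}, the terms in $D^t$ cancel from the expected increment. Using $|x_k^t|\le|\bar x^t|+18\gamma$, we find
\begin{align*}
\E_t[y^{t+1}-y^t]
&=-\gamma\Big(\tfrac23(1-\pi_{\chi'}-\pi_{\chi''})+\tfrac13\pi_{\chi'}x_1^t+\tfrac23(1-\pi_{\chi''})x_2^t\Big)\\
&\le-\gamma\Big(\tfrac5{291}-|\bar x^t|-18\gamma\Big).
\end{align*}
Summing over $t$ and using $y^T-y^0\ge-3$ gives
\[
\frac1T\sum_{t=0}^{T-1}\E|\bar x^t|\ge\frac5{291}-18\gamma-\frac3{\gamma T}.
\]
The right side tends to $5/291$ as $T\to\infty$, and Jensen's inequality completes the proof.
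\end{proof}

\end{document}
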